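\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\K}{\mathcal{K}}
\newcommand{\Ch}{\mathcal{C}}
\newcommand{\Pa}{\mathcal{P}}

\title{A Short Proof for a Repaired\\ Multi-Item Information Diffusion Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller has $\K$ identical items and reaches unit-demand buyers only through invitations in a social network. Zhao et al.\ claimed that their generalised information diffusion mechanism (GIDM) is individually rational, is incentive compatible, and earns at least the VCG revenue among the seller's neighbours. Takanashi et al.\ refuted incentive compatibility, so this claim cannot be proved for GIDM itself. We keep the way GIDM routes the items, replace its acceptance test and its payments, and give a short, self-contained proof of all three properties for the repaired mechanism, for every $\K$ and every network. For $\K=1$ the repaired mechanism is exactly the information diffusion mechanism of Li et al.
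\end{abstract}

\section{Introduction}
A seller who knows only a few buyers would like them to tell their friends about her sale. The buyers have reason to keep quiet, because every friend is a possible competitor. A diffusion mechanism has to remove this reason without costing the seller more than the new buyers bring in.

Li et al.~\cite{li2017} solved the problem for one item with the information diffusion mechanism (IDM). Zhao et al.~\cite{zhao} proposed an extension, GIDM, to $\K$ identical items and unit-demand buyers. Their main result has three parts:
\begin{enumerate}
\item[(i)] the mechanism is individually rational;
\item[(ii)] bidding truthfully and inviting all neighbours is a dominant strategy;
\item[(iii)] if the seller has more than $\K$ neighbours, her revenue is at least $\K$ times the $(\K+1)$-th highest bid among them.
\end{enumerate}
A VCG auction that ignores all invited buyers also satisfies (i)--(iii). The result has content because of two further features of the design:
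\begin{enumerate}
\item[(iv)] one item is sent towards each of the $\K$ highest bidders among \emph{all} participants, and it goes to that bidder or to a buyer without whom she could not have joined;
\item[(v)] for $\K=1$ the mechanism is IDM, including its rewards for invitations.
\end{enumerate}

\textbf{As a statement about GIDM, part (ii) is false.} Takanashi et al.~\cite{takanashi} gave a counterexample with four items, which also applies to the corrected version of GIDM in~\cite{zhao}. We therefore do not prove the result as it is literally stated. We prove (i)--(v) for a repaired mechanism, in the same model and with no added assumption. The appendix checks the counterexample. It also proves (i) and (iii) for GIDM itself, under a reading of one definition without which (iii) fails too.

In GIDM, a buyer keeps a passing item if she wins in a constrained welfare maximisation, whose constraints record who has taken which item from whom. We replace this test by a threshold computed from the reports before any item moves. The proof then needs no welfare programmes, no record of displaced buyers and no division of the buyers into groups. One monotonicity lemma gives a formula for a buyer's utility, from which (i) and (ii) are read off. One telescoping sum along a path gives (iii). No characterisation theorem or other result on auctions is used.

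Several other multi-item mechanisms have been proposed. Kawasaki et al.~\cite{kawasaki} serve the buyers in order of distance from the seller, but their mechanism is not incentive compatible either~\cite{liu,guo2022}. The layer-based mechanism of Liu et al.~\cite{liu} satisfies (i)--(iii), even for multi-unit demand, given a prior bound on a parameter of the network. Fang et al.~\cite{fang} obtain a truthful mechanism by exploring the network step by step, and Guo et al.~\cite{guo2025} obtain one by correcting the mechanism of Kawasaki et al. These last two are simple, but they pay no rewards and so do not extend IDM. None of these mechanisms uses the routing in (iv), and we know of no earlier proof that (i)--(v) can hold together.

Our argument borrows from this work. The routing is that of Zhao et al., and the telescoping of resale prices comes from Li et al. Our outside price $p_i$, and its comparison with the VCG price, appear in~\cite{kawasaki}. The closest earlier repair is that of Guo et al.~\cite{guo2025}, who also make a threshold independent of the earlier winners and then charge critical bids. Separating the winning and losing payments by the critical bid follows Myerson~\cite{myerson} and, on networks, Li, Hao and Zhao~\cite{li2020}. What we add is the threshold $q_i$, which is compatible with rewards, and the observation that it makes the routing of GIDM monotone.

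Section~\ref{sec:model} sets up the model and Section~\ref{sec:idm} recalls IDM. The repaired mechanism is defined in Section~\ref{sec:tidm} and analysed in Section~\ref{sec:prop}. Section~\ref{sec:con} concludes.

\section{The Model}
\label{sec:model}
We use the model of~\cite{zhao}. A seller $s$ has $\K\ge1$ identical items and a set $r_s$ of neighbours in a finite set $N$ of buyers. Buyer $i$ wants at most one item. Her private type is $\theta_i=(v_i,r_i)$, where $v_i\ge0$ is her valuation and $r_i$ is her set of neighbours. Once invited, she takes an action $\theta_i'=(v_i',r_i')$: she bids $v_i'\ge0$ and invites $r_i'\subseteq r_i$. The seller invites $r_s$.

An \emph{invitation chain} to $i$ is a simple path from $s$ to $i$ on which each node invites the next. The \emph{participants} are the buyers who have an invitation chain, and $V$ denotes the set of them. A mechanism gives each participant an allocation $\pi_i\in\{0,1\}$, with $\sum_i\pi_i\le\K$, and a payment $x_i\in\mathbb{R}$. Other buyers receive and pay nothing. The utility of $i$ is $\pi_iv_i-x_i$, and the revenue is $\sum_i x_i$.

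\begin{definition}
A mechanism is \emph{individually rational} if a buyer who bids her valuation has non-negative utility, whomever she invites and whatever the others do. It is \emph{incentive compatible} if, whatever the others do, no action gives participant $i$ a higher utility than $(v_i,r_i)$. When $i$ withdraws invitations, buyers who are left without an invitation chain drop out and all others keep their actions.
\end{definition}

\begin{definition}
For distinct participants $i$ and $j$, we call $i$ a \emph{critical parent} of $j$, and $j$ a \emph{critical child} of $i$, if every invitation chain to $j$ contains $i$. We write $\Pa_i$ and $\Ch_i$ for the sets of critical parents and critical children of $i$, and put $D_i=\{i\}\cup\Ch_i$ and $\Ch_s=V$.
\end{definition}

Thus $V\setminus D_i$ consists of the buyers who have an invitation chain avoiding $i$. Being a critical parent is the ancestor relation of a tree rooted at $s$, the dominator tree of the invitation graph, which we call the \emph{critical tree}. A \emph{branch} of $i$ is a set $D_c$ where $c$ is a direct child of $i$ in this tree. The branches of $i$ partition $\Ch_i$.

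We \emph{rank} the participants by decreasing bid, breaking ties by a fixed order on $N$. For $S\subseteq V$, let $\tau(S)$ be the $\K$-th highest bid in $S$, or $0$ if $|S|<\K$. It cannot decrease when $S$ grows or a bid rises. The \emph{outside price} of $i$ is
\[
p_i=\tau(V\setminus D_i).
\]

\section{The Information Diffusion Mechanism for One Item}
\label{sec:idm}
For $\K=1$, the mechanism of Li et al.~\cite{li2017} is a sequence of resales at outside prices.

\begin{framed}
\noindent\textbf{Information Diffusion Mechanism (IDM)}

\smallskip\noindent
Let $s,c_1,\dots,c_t$ be the path in the critical tree to the highest ranked buyer. The item moves along this path. Buyer $c_l$ keeps it, and pays $p_{c_l}$, if $l=t$ or $v'_{c_l}=p_{c_{l+1}}$. Otherwise she passes it on and is paid $p_{c_{l+1}}-p_{c_l}$. Buyers whom the item does not reach pay nothing.
\end{framed}

\section{A Repaired Generalisation for Multiple Items}
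\label{sec:tidm}
We give each buyer a resale price, chosen so that it never exceeds the outside price of any of her direct children.

\begin{definition}
The \emph{threshold} of participant $i$ is
\[
q_i=\max\{p_i,m_i\},\qquad\text{where}\quad m_i=\min_{B\text{ a branch of }i}\tau(\Ch_i\setminus B),
\]
and $m_i=0$ if $i$ has no branch.
\end{definition}

If $c$ is a direct child of $i$, then $V\setminus D_c$ contains both $V\setminus D_i$ and $\Ch_i\setminus D_c$. Hence
\begin{equation}
\label{eq:chain}
p_i\le q_i\le p_c .
\end{equation}

\begin{framed}
\noindent\textbf{Threshold Information Diffusion Mechanism (TIDM)}
\begin{itemize}
\item \textbf{Allocation.} Address one item to each of the $\min\{\K,|V|\}$ highest ranked buyers, and send the items down the critical tree towards their addressees. A buyer $i$ who is reached by at least one item keeps one if and only if $v_i'\ge q_i$. She keeps the item addressed to her if it is among them, and otherwise the one with the lowest ranked addressee. All other items move on.
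\item \textbf{Payment.} Let $e_i\in[0,\infty]$ be the infimum of the bids with which $i$ would be reached by an item, all invitations and all other bids being fixed ($\inf\emptyset=\infty$). Put $z_i=\max\{p_i,e_i\}$. If $i$ keeps an item, she is a \emph{winner} and pays $z_i$. Otherwise she is paid the \emph{reward} $\max\{q_i-z_i,0\}$.
\end{itemize}
\end{framed}

Let $k_i$ be the number of items that reach $i$, and let $h_i=k_i-\pi_i$ be the number she passes on. Put $h_s=\min\{\K,|V|\}$. The first lemma shows that the allocation is well defined and has property (iv).

\begin{lemma}
\label{lem:route}
Each addressed item is kept by its addressee or by one of her critical parents. The items that a node $a$ passes on are addressed to the $h_a$ highest ranked members of $\Ch_a$.
\end{lemma}
\begin{proof}
Fewer than $\K$ buyers outbid an addressee $i$, so $v_i'\ge\tau(V\setminus\{i\})\ge q_i$. She therefore keeps her item if it arrives. The second statement holds for $s$. If it holds for $a$, the items reaching a direct child $c$ are addressed to the $k_c$ highest ranked members of $D_c$. Buyer $c$ removes her own item if it is there, and otherwise the last item or none. So the statement holds for $c$.
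\end{proof}

For an example, let $\K=2$. The seller's neighbours $A,F,G$ bid $1,2,3$, and $A$ invites $H,I,J$, who bid $9,8,6$. The items are addressed to $H$ and $I$, and $p_A=2$, $q_A=6$, $e_A=0$. Buyer $A$ passes both items on and is paid $4$, while $H$ and $I$ pay $6$ each. The revenue is $8$, against $2$ for VCG among the neighbours. If $A$ bids $7$ instead, she keeps the item addressed to $I$ and pays $2$. Buyer $H$ must now outrank $I$ to be reached at all, so she pays $e_H=8$ although $p_H=7$.

\section{Properties of TIDM}
\label{sec:prop}
The incentive properties rest on the fact that lowering a bid or withdrawing invitations never attracts more items.

\begin{lemma}
\label{lem:mono}
Suppose that participant $i$ lowers her bid, withdraws some invitations, or both. Then $p_i$ is unchanged, and neither $q_i$ nor $k_i$ increases.
\end{lemma}
\begin{proof}
No invitation chain to $i$ uses an invitation of $i$, so the path from $s$ to $i$ in the critical tree is unchanged. Let $a\in\Pa_i\cup\{i\}$. A chain that avoids $a$ also avoids $i$. Hence $V\setminus D_a$ and $p_a$ are unchanged, while $D_a$ can only lose members.

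Withdrawing invitations creates no new chains, so a remaining buyer keeps all her critical parents. The remaining members of an old branch of $a$ therefore lie in a single new branch. Thus each old set $\Ch_a\setminus B$ contains a new set of this form, unless $a$ has no branch left, in which case $m_a$ becomes $0$. So $m_a$ and $q_a$ do not increase.

Now go down the path from $s$ to $i$. Clearly $h_s$ does not increase. Let $a,c$ be consecutive nodes on the path, and suppose that $h_a$ does not increase. By Lemma~\ref{lem:route}, for $t\ge1$ we have $k_c\ge t$ if and only if
\begin{quote}
$D_c$ has a $t$-th ranked member, and at most $h_a-t$ members of $\Ch_a\setminus D_c$ outrank her.
\end{quote}
By the first paragraph, $\Ch_a\setminus D_c$ and its bids are unchanged, whereas $D_c$ has only lost members or had a bid lowered. So $k_c$ does not increase. If $c=i$, we are done. Otherwise the bid of $c$ is unchanged, and $h_c$ equals $\max\{k_c-1,0\}$ if $v_c'\ge q_c$ and $k_c$ if not. This is non-decreasing in both $k_c$ and $q_c$, so $h_c$ does not increase and the induction continues.
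\end{proof}

\begin{lemma}
\label{lem:utility}
Fix the invitations of participant $i$ and the actions of the others. Then bidding $v_i$ is optimal for $i$, and gives her the utility
\begin{equation}
\label{eq:utility}
\max\{v_i-z_i,\ q_i-z_i,\ 0\}.
\end{equation}
\end{lemma}
\begin{proof}
None of $p_i,q_i,e_i$ depends on the bid of $i$. Her bid only selects between winning, which is worth $v_i-z_i$, and losing, which is worth $\max\{q_i-z_i,0\}$. Let her bid $v_i$. If she wins, then $v_i\ge q_i\ge p_i$ and $v_i\ge e_i$, so winning is at least as good as losing. If she loses, then either $v_i<q_i$, or no item reaches her, in which case $v_i\le e_i\le z_i$ by Lemma~\ref{lem:mono}. In both cases losing is at least as good as winning.
\end{proof}

\begin{theorem}
TIDM is individually rational.
\end{theorem}
\begin{proof}
Expression~\eqref{eq:utility} is non-negative.
\end{proof}

\begin{theorem}
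TIDM is incentive compatible.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:utility}, it suffices to show that withdrawing invitations does not increase~\eqref{eq:utility}. By Lemma~\ref{lem:mono}, it leaves $p_i$ unchanged and does not increase $q_i$. By the same lemma, any bid that attracts an item after the withdrawal also attracted one before it. So $e_i$ and $z_i$ do not decrease.
\end{proof}

We turn to the seller. If $|r_s|>\K$, let $v_{\K+1}$ denote the $(\K+1)$-th highest bid in $r_s$, so that VCG among her neighbours earns $\K\, v_{\K+1}$.

\begin{theorem}
\label{thm:rev}
The revenue of TIDM is non-negative for every action profile. If $|r_s|>\K$, it is at least $\K\, v_{\K+1}$.
\end{theorem}

We will charge every reward to a winner, using the following lemma.

\begin{lemma}
\label{lem:reward}
A buyer who is paid a positive reward is a critical parent of a winner.
\end{lemma}
\begin{proof}
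Let $i$ be such a buyer, so $q_i>\max\{p_i,e_i\}$. Then some bid $b<q_i$ would attract an item to her. Also $v_i'<q_i$, since otherwise she would be reached, by Lemma~\ref{lem:mono}, and would win. As $q_i=m_i>0$, at least $\K$ members of $\Ch_i$ bid $q_i$ or more.

Changing her bid from $b$ to $v_i'$ therefore affects neither the addressees nor $\tau(S)$ for any $S\supseteq D_i$. Every set used in the threshold of a critical parent of $i$ either contains $D_i$ or is disjoint from it, so these thresholds are unaffected too. Hence an item reaches $i$ at her actual bid. She does not keep it, so one of her critical children does.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rev}]
Each winner $w$ pays at least $p_w$. Each reward is at most $q_i-p_i$, and these differences are non-negative for all $i$. By Lemma~\ref{lem:reward}, the revenue is therefore at least
\[
\sum_{w\text{ a winner}}\Bigl(p_w-\sum_{i\in\Pa_w}(q_i-p_i)\Bigr).
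\]
Let $s,c_1,\dots,c_t=w$ be the path to $w$ in the critical tree. By~\eqref{eq:chain}, the term of $w$ is at least
\[
p_{c_t}-\sum_{l<t}(p_{c_{l+1}}-p_{c_l})=p_{c_1}\ge0 .
\]
Now let $|r_s|>\K$. A neighbour of the seller has no critical parent, so $p_{c_1}\ge\tau(r_s\setminus\{c_1\})\ge v_{\K+1}$. By Lemma~\ref{lem:route} there are exactly $\K$ winners, and the bound follows.
\end{proof}

Only property (v) remains.

\begin{proposition}
For $\K=1$, TIDM and IDM have the same allocation and the same payments.
\end{proposition}
\begin{proof}
Suppose that a branch $D_c$ of a buyer $a$ contains the highest ranked buyer. Then it attains the minimum in $m_a$, so
\begin{equation}
\label{eq:one}
q_a=\tau\bigl(V\setminus(D_c\cup\{a\})\bigr)\qquad\text{and}\qquad p_c=\max\{v_a',q_a\}.
\end{equation}
Thus $v_a'\ge q_a$ is the test $v_a'=p_c$ of IDM, and $q_a=p_c$ whenever $a$ passes the item on.

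Let $i$ be reached by the item. If she changes her bid to any $b>p_i$, the highest ranked buyer is still in $D_i$. By~\eqref{eq:one} her critical parents have the same thresholds as before, so the item still reaches her. Hence $e_i\le p_i$ and $z_i=p_i$, and her payment is that of IDM. By Lemma~\ref{lem:reward}, the payments of all other buyers are zero.
\end{proof}

\section{Conclusions}
\label{sec:con}
The guarantees claimed for GIDM hold on every network, and have a short proof, once its acceptance test is replaced by the threshold $q_i$ and its payments are set by critical bids. The threshold does not rise when a buyer or one of her critical children withdraws invitations, which gives incentive compatibility. It lies between consecutive outside prices, which gives the revenue bound.

For $\K>1$ the outcomes of TIDM and GIDM can differ, and we do not claim that either earns more than the other. Like Zhao et al., we prove no welfare guarantee, and we treat only unit demand and costless invitations. It would be interesting to know whether (i)--(v) can be combined with welfare at least that of VCG among the seller's neighbours.

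\appendix
\section{The Original GIDM}
We restate the corrected GIDM of~\cite{zhao} in our notation, with ties resolved by the ranking. Items are addressed, routed and selected as in TIDM. Only the test for keeping an item and the payments differ.

Let $i$ be reached by $k_i\ge1$ items. For each addressed item that does not reach $i$, take the critical parent of $i$ who kept it or, if there is none, its addressee. These buyers form a set $S_i$ (called $N_i^{still}$ in~\cite{zhao}), with $|S_i|\le\K-k_i$. Let $E_i$ be the union of the branches of $i$ that contain one of the $\K$ highest ranked members of $\Ch_i$.\footnote{This is the set $\Ch_i^{\K}$ of~\cite{zhao}, read so that removing a buyer also removes her critical children. The printed formula can leave some of them in. Taken literally, it neither extends IDM nor satisfies (iii): for $\K=1$, on a path from $s$ with bids $0,3,2$ and with a second neighbour of $s$ bidding $0$, it gives revenue $-2$. The two readings agree in Proposition~\ref{prop:false}.} Put
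\[
X_i=V\setminus(D_i\cup S_i),\qquad Y_i=V\setminus(E_i\cup S_i\cup\{i\}),
\]
and let $\sigma_k(S)$ be the sum of the $k$ highest bids in $S$, or of all of them if $|S|<k$. Both welfare programmes of~\cite{zhao} reserve an item for each member of $S_i$. After cancelling these bids, they say that $i$ keeps an item if and only if fewer than $k_i$ members of $Y_i$ outrank her, and that she pays
\[
x_i=\sigma_{k_i}(X_i)-\sigma_{h_i}(Y_i).
\]
Buyers who are not reached pay nothing.

Here too an addressee $i$ keeps her own item if it arrives. Indeed, any addressee in $Y_i$ lost her item to a critical parent of $i$ who also held the item of $i$, and so is ranked below $i$. Hence nobody in $Y_i$ outranks $i$.

\begin{proposition}[Takanashi et al.~\cite{takanashi}]
\label{prop:false}
GIDM is not incentive compatible for $\K=4$.
\end{proposition}
\begin{proof}
Take buyers $1,\dots,7$, where buyer $j$ has valuation $j$, on the tree with edges
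\[
s\to1,\quad s\to3,\quad 1\to2,\quad 2\to4,\quad 2\to6,\quad 4\to7,\quad 7\to5 .
\]
All bids are truthful. With all invitations the addressees are $4,5,6,7$. If buyer $7$ does not invite buyer $5$, they are $3,4,6,7$. On the path to buyer $7$ the two runs are as follows.
\begin{center}
\begin{tabular}{c ccl ccl}
\toprule
&\multicolumn{3}{c}{$7$ invites $5$}&\multicolumn{3}{c}{$7$ does not invite $5$}\\
\cmidrule(lr){2-4}\cmidrule(lr){5-7}
$i$&$k_i$&$Y_i$&keeps&$k_i$&$Y_i$&keeps\\
\midrule
$1$&$4$&$\{3\}$&item of $4$&$3$&$\emptyset$&item of $4$\\
$2$&$3$&$\{3\}$&item of $5$&$2$&$\emptyset$&item of $6$\\
$4$&$1$&$\{3\}$&item of $7$&$1$&$\{6\}$&nothing\\
$7$&$0$&--&nothing&$1$&$\{4,6\}$&her own item\\
\bottomrule
\end{tabular}
\end{center}
In the first run buyer $7$ has utility $0$. In the second, $X_7=\{4,6\}$, so she pays $6$ and has utility $1$.
\end{proof}

The withdrawal raises the bid that buyer $4$ must beat from $3$ to $6$. Under TIDM her threshold is $1$ in both runs.

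The other two parts of the result do hold for GIDM. The following is a condensed form of the argument of Zhao et al., included for completeness.

\begin{proposition}
GIDM, as stated above, is individually rational. If $|r_s|>\K$, its revenue is at least $\K\,v_{\K+1}$.
\end{proposition}
\begin{proof}
A reached buyer who bids truthfully has utility $\sigma_{k_i}(Y_i\cup\{i\})-\sigma_{k_i}(X_i)$. This is non-negative because $X_i\subseteq Y_i$.

Let $c$ range over the reached direct children of a reached buyer $i$. All addressees in $\Ch_i$ lie in $E_i$, so $D_c\subseteq E_i$ and $S_c\subseteq S_i\cup E_i\cup\{i\}$. Thus $Y_i\subseteq X_c$. Since $h_i=\sum_c k_c$, we get $\sigma_{h_i}(Y_i)\le\sum_c\sigma_{k_c}(X_c)$. The payments therefore telescope to at least $\sum_c\sigma_{k_c}(X_c)$, where $c$ now ranges over the reached direct children of $s$. For such a $c$, the set $D_c\cup S_c$ contains at most $1+\K-k_c$ neighbours of $s$. So $X_c$ contains at least $k_c$ of the $\K+1$ highest ranked neighbours, and $\sigma_{k_c}(X_c)\ge k_c\,v_{\K+1}$. These numbers $k_c$ sum to $\K$.
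\end{proof}

\end{document}
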